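\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{\bf A Short Proof of Treatment Effect Identification\\
in the Presence of Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment decisions often rest on a noisy measurement of a confounder. Liu and Ghassami (2026) showed that a known measurement mechanism identifies the conditional average treatment effect (CATE) given the covariates and the measurement. They derive an explicit formula by solving a system of matrix equations under two rank assumptions. We obtain the same formula from one residual identity and one rank assumption. The identity shows that a function of the latent confounder fits the observed regression in a treatment arm exactly when it fits the counterfactual regression in the whole population. We also give a brief proof of their partial-identification bounds, and replace the perturbation estimates behind their stability result with a compactness argument.
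\end{abstract}

\section{Introduction}\label{sec:intro}
A personalized treatment policy can use only the features that are recorded. If a confounder $U$ is recorded through an error-prone measurement $W$, the relevant contrast is the CATE given $W$ and the observed covariates $X$. Comparing treated and untreated units with the same $(X,W)$ does not generally recover this contrast, because they may still differ in $U$.

\citet{liu2026} studied this problem for categorical $U$ and $W$. Their Theorem~2 expresses the CATE through the observed distribution and the matrix $P(W\mid U)$. We regard it as their main theorem, since their Bayesian algorithm evaluates this formula and their asymptotic results analyze that evaluation.

In this paper, we give a shorter proof of that theorem. The idea is to examine the residual $Y^{(a)}-c(U)$ for an arbitrary function $c$. When $P(W\mid U)$ is injective, the residual has mean zero given $W$ exactly when it has mean zero given $U$. The latter property is unaffected by restricting to a treatment arm. Hence any $c$ that fits in the arm also fits in the population, and the identification formula is one particular choice of $c$.

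Section~\ref{sec:problem} sets out the model. Section~\ref{sec:bounds} treats the bounds in Theorem~1 of \citet{liu2026}, which apply when the mechanism is unknown. Section~\ref{sec:id} contains the main theorem and compares its proof with earlier ones. Section~\ref{sec:stability} treats the stability of the formula, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs} and use no result from the works cited. Theorems and assumptions carry the same numbers as in \citet{liu2026}.

\subsection{Related Work}
Correcting for a misclassified confounder by inverting $P(W\mid U)$ is the matrix adjustment of \citet{greenland2008}. \citet{pearl2010} and \citet{kuroki2014} used it to restore the joint law of the outcome, treatment, and confounder, and then applied the adjustment formula. \citet{vollmer2026} extended identification of the marginal potential outcome mean to rectangular matrices of full column rank and to continuous mechanisms. Thus the sufficiency of a single rank condition for marginal effects is known.

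Two further ideas inform our proof. The first is regression calibration \citep{carroll2006}, in which an unobserved regressor is replaced by its conditional mean given the measurement. The second comes from \citet{miao2018}, who showed in a model with two proxies that, under completeness, any solution of an observed-data equation yields the causal effect. We use the same principle with one proxy and a known mechanism.

The bridge-function bounds of Section~\ref{sec:bounds} originate with \citet{ghassami2023}, who already required no rank condition. Our proof of those bounds is a condensed form of their argument.

\section{Problem Description}\label{sec:problem}
We observe a treatment $A\in\{0,1\}$, an outcome $Y\in\mathcal Y\subseteq\mathbb R$, covariates $X$, and a measurement $W\in\{1,\dots,k_w\}$ of a latent variable $U\in\{1,\dots,k_u\}$, where $k_w\geq k_u$. The potential outcomes $Y^{(0)}$ and $Y^{(1)}$ are integrable. Write $M=P(W\mid U)$ for the $k_w\times k_u$ matrix with entries $M_{wu}=p(W=w\mid U=u)$.

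\begin{definition}
The mechanism is full-data non-differential when $W\independent\{Y^{(a)},A,X\}\mid U$ for $a=0,1$. It is observed-data non-differential when $W\independent\{Y,A,X\}\mid U$.
\end{definition}

\subsection{Conditional Means and Treatment Effects}
The counterfactual and observed regressions are
\[
\mu_{a,w}(x):=\E[Y^{(a)}\mid X=x,W=w],\qquad
m_{a,w}(x):=\E[Y\mid A=a,X=x,W=w].
\]
Stacking them over $w$ gives the vectors $\bmu_{a,W}(x)$ and $\bmm_{a,W}(x)$. The targets are the $(X,W)$-CATE and the $X$-CATE,
\[
\tau(x,w):=\mu_{1,w}(x)-\mu_{0,w}(x),\qquad
\tau(x):=\E[Y^{(1)}-Y^{(0)}\mid X=x].
\]
Let $p_x$ and $p_{a,x}$ be the probability vectors of $W$ given $X=x$ and given $(A,X)=(a,x)$. Their entries are taken to be positive, as is needed for the formulas of \citet{liu2026} to be defined. Statements conditional on $X=x$ hold, as usual, outside a null set of values $x$.

\subsection{Assumptions under Latent Confounding}
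The following conditions are understood for both $a=0$ and $a=1$.

\begin{assumption}[Latent unconfoundedness]\label{ass:uncon}
$Y^{(a)}\independent A\mid\{U,X\}$.
\end{assumption}

\begin{assumption}[Consistency]\label{ass:cons}
Almost surely, $Y=Y^{(a)}$ on the event $\{A=a\}$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
Almost surely, $p(A=a\mid X,U)>0$.
\end{assumption}

\begin{assumption}\label{ass:inv1}
$M$ has a left inverse. Equivalently, $M^\dagger M=I$, where $\dagger$ is the Moore--Penrose pseudoinverse.
\end{assumption}

\citet{liu2026} impose a second rank condition. We record it for comparison and never use it.

\begin{assumption}\label{ass:inv2}
At every $x$, the $k_w\times k_u$ matrix with entries $p(U=u\mid W=w,A=a,X=x)$ has a left inverse.
\end{assumption}

\section{Partial-Identification Bounds under Unknown Measurement Mechanisms}\label{sec:bounds}
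When $M$ is unknown, the $X$-CATE can be bounded with the help of bridge functions.

\begin{assumption}[Bridge functions]\label{ass:bridge}
For some functions $h\geq0$ and $q\geq0$, almost surely,
\[
\E[h(W,A,X)\mid A,X,U]=\E[Y\mid A,X,U],\qquad
\E[q(W,A,X)\mid A,X,U]=\frac{p(U\mid 1-A,X)}{p(U\mid A,X)}.
\]
\end{assumption}

Fix $x$, put $\bar y_a:=\E[Y\mid A=a,X=x]$ and $\rho_{a,w}:=p_{1-a,x}(w)/p_{a,x}(w)$, and define
\begin{align*}
L_a(x)&:=\max\Big\{\inf\mathcal Y,\ \min_w\rho_{a,w}\bar y_a,\ \min_w m_{a,w}(x)\Big\},\\
U_a(x)&:=\min\Big\{\sup\mathcal Y,\ \max_w\rho_{a,w}\bar y_a,\ \max_w m_{a,w}(x)\Big\}.
\end{align*}

\begin{theorem}\label{thm:bounds}
Suppose that the mechanism is observed-data non-differential and that Assumptions \ref{ass:uncon}--\ref{ass:pos} and \ref{ass:bridge} hold. With
\begin{align*}
\underline\mu_a(x)&:=\bar y_a\,p(A=a\mid X=x)+L_a(x)\,p(A=1-a\mid X=x),\\
\overline\mu_a(x)&:=\bar y_a\,p(A=a\mid X=x)+U_a(x)\,p(A=1-a\mid X=x),
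\end{align*}
we have
\[
\underline\mu_1(x)-\overline\mu_0(x)\leq\tau(x)\leq\overline\mu_1(x)-\underline\mu_0(x).
\]
\end{theorem}

\section{Identification under Known Measurement Mechanisms}\label{sec:id}
We now turn to the main theorem. For a vector $p\in\mathbb R^{k_w}$ with positive entries, let
\[
B(p):=\diag(p)^{-1}M\diag(M^\dagger p).
\]

\begin{theorem}\label{thm:id}
Suppose that the mechanism is full-data non-differential and that Assumptions \ref{ass:uncon}--\ref{ass:inv1} hold. For each $a$ and $x$, the two linear systems
\begin{equation}\label{eq:systems}
B(p_{a,x})\,c=\bmm_{a,W}(x)\qquad\text{and}\qquad B(p_x)\,c=\bmu_{a,W}(x)
\end{equation}
have the same nonempty set of solutions $c\in\mathbb R^{k_u}$. In particular,
\begin{equation}\label{eq:id}
\bmu_{a,W}(x)=B(p_x)\,B(p_{a,x})^\dagger\,\bmm_{a,W}(x).
\end{equation}
Hence, when $M$ is known, $\bmu_{a,W}(x)$ is identified from $\bmm_{a,W}(x)$ and $P(W,A\mid X=x)$, and $\tau(x,w)$ is identified for every $w$.
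\end{theorem}

With $B$ written out, \eqref{eq:id} is exactly Equation~(1) of \citet{liu2026}. Theorem~\ref{thm:id} therefore contains their theorem in full, including the case $k_w>k_u$ and continuous outcomes. Dropping Assumption~\ref{ass:inv2} is a mild extension, which allows some latent levels to have probability zero at a given $x$.

\begin{remark}[Comparison with earlier proofs]
\citet{liu2026} set up four matrix equations. They solve three of them for two latent distributions and the latent outcome regression, using Assumptions~\ref{ass:inv1} and~\ref{ass:inv2}, and substitute the results into the fourth. Our proof applies the single identity \eqref{eq:residual} in two populations. It does not solve for the latent regression and needs no information on the rank of $B(p_{a,x})$. The pseudoinverse of that matrix serves only to name a solution of a consistent system. Both proofs are elementary and rest on the same conditional independences, so the saving lies in the steps and hypotheses removed.

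The restoration argument of \citet{pearl2010} and \citet{kuroki2014} is also short, but it ends at the marginal effect. To reach \eqref{eq:id} from the restored law, one must still condition the potential outcome on $W$ and match the result with $B(p_{a,x})^\dagger$. The residual identity does both without first restoring the joint law.
\end{remark}

\section{Stability of CATE Evaluation}\label{sec:stability}
In the Bayesian procedure of \citet{liu2026}, the mechanism belongs to a family $M_{\sigma^2}$, and \eqref{eq:id} is evaluated at posterior draws. Let $B_{\sigma^2}$ be the map $B$ formed with $M_{\sigma^2}$. For fixed $(x,w)$ and inputs $\bnu=(p_x,p_{1,x},p_{0,x},\bmm_1,\bmm_0)\in\mathbb R^{5k_w}$, define
\begin{equation}\label{eq:T}
T(\sigma^2,\bnu):=e_w^\top B_{\sigma^2}(p_x)\big\{B_{\sigma^2}(p_{1,x})^\dagger\bmm_1-B_{\sigma^2}(p_{0,x})^\dagger\bmm_0\big\},
\end{equation}
where $e_w$ is the $w$th coordinate vector. Set $T=0$ where this expression is undefined. Write $\bnu_0$ for the true input, and mark its components by a superscript $0$. The parameter $\sigma^2$ is drawn from a posterior $\Pi_{1,n}$ and the input $\bnu$ from a posterior $\Pi_{2,n}$. Their product is denoted by $\widetilde\Pi_n$, and the true observed-data law by $P_0$.

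\begin{assumption}\label{ass:stable}
There are a measurable set $\Sigma$ and constants $d,b,H_M,H_m>0$ for which the following hold.
\begin{enumerate}
\item The entries of $p_x^0,p_{1,x}^0,p_{0,x}^0$ are at least $d$, and $\|\bmm_a^0\|_2\leq H_m$ for $a=0,1$.
\item For $\sigma^2\in\Sigma$, the matrix $M_{\sigma^2}$ is column-stochastic of full column rank, $\|M_{\sigma^2}^\dagger\|_2\leq H_M$, and both matrices $B_{\sigma^2}(p^0_{a,x})$ have smallest singular value at least $b$.
\item In $P_0$-probability, $\Pi_{1,n}\{\sigma^2\notin\Sigma\}\to0$ and $\Pi_{2,n}\{\|\bnu-\bnu_0\|_1>\delta\}\to0$ for each $\delta>0$.
\end{enumerate}
\end{assumption}

The next statement is Proposition~4 of \citet{liu2026}.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:stable}, there are $L,\delta_*>0$ such that, whenever $\sigma^2\in\Sigma$ and $\|\bnu-\bnu_0\|_1\leq\delta_*$, the expression \eqref{eq:T} is defined and
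\begin{equation}\label{eq:lip}
|T(\sigma^2,\bnu)-T(\sigma^2,\bnu_0)|\leq L\|\bnu-\bnu_0\|_1.
\end{equation}
Moreover, for $\epsilon>0$ and $t_\epsilon=\min\{\delta_*,\epsilon/(2L)\}$,
\begin{equation}\label{eq:post}
\widetilde\Pi_n\{|T(\sigma^2,\bnu)-T(\sigma^2,\bnu_0)|>\epsilon\}
\leq\Pi_{1,n}\{\sigma^2\notin\Sigma\}+\Pi_{2,n}\{\|\bnu-\bnu_0\|_1>t_\epsilon\},
\end{equation}
and the right-hand side tends to zero in $P_0$-probability.
\end{proposition}

\begin{remark}
The original proof bounds the perturbation of each factor in \eqref{eq:T}. We treat $M_{\sigma^2}$ and its pseudoinverse as separate variables. Assumption~\ref{ass:stable} confines this pair to a compact set on which the formula is smooth, even if $\Sigma$ is not compact. This removes all of the matrix estimates. The original proof does give explicit values of $L$ and $\delta_*$, which ours does not and the statement does not require.
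\end{remark}

\section{Conclusion}\label{sec:conc}
The identification formula of \citet{liu2026} holds because the observed and counterfactual regressions are fitted by the same functions of the latent confounder. One residual identity proves this fact, with injectivity of the measurement mechanism as the only rank condition. The accompanying bounds reduce to two weighted averages, and the stability of the formula reduces to smoothness on a compact set.

\appendix
\section{Proofs}\label{app:proofs}
In the proofs of the two theorems, we fix $a$ and condition throughout on $X=x$. Let $S$ be the support of $U$. Put $\beta_u:=\E[Y^{(a)}\mid U=u]$ for $u\in S$, and $\beta_u:=0$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\mathcal E$ be either $\{A=a\}$ or the sure event, and let $\pi$ and $p$ be the laws of $U$ and $W$ given $\mathcal E$. Non-differentiality and Assumption~\ref{ass:uncon} give
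\[
\Pr(W=w,U=u\mid\mathcal E)=M_{wu}\pi_u,\qquad
\E[Y^{(a)}\mid W,A,U]=\E[Y^{(a)}\mid A,U]=\beta_U.
\]
Thus $p=M\pi$, so $M^\dagger p=\pi$, and for every $c\in\mathbb R^{k_u}$,
\begin{equation}\label{eq:residual}
\E[Y^{(a)}\mid W=w,\mathcal E]-[B(p)c]_w=\frac1{p_w}\sum_u M_{wu}\,\pi_u(\beta_u-c_u).
\end{equation}
The matrix $M$ is injective, and by positivity $\pi$ has support $S$ for both choices of $\mathcal E$. So in both cases \eqref{eq:residual} vanishes for all $w$ exactly when $c=\beta$ on $S$. By consistency, the two cases are the two systems in \eqref{eq:systems}.

A solvable system $Gc=m$ is solved by $G^\dagger m$, because $GG^\dagger G=G$. Hence $B(p_{a,x})^\dagger\bmm_{a,W}(x)$ solves the first system and therefore the second. This is \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $\pi$ and $\pi'$ be the laws of $U$ given $A=a$ and given $A=1-a$. Write $p=p_{a,x}$, $m=\bmm_{a,W}(x)$, and $\rho=(\rho_{a,w})_w$, and let $\circ$ denote the entrywise product. By Assumptions \ref{ass:uncon}--\ref{ass:pos}, $\beta_u=\E[Y\mid A=a,U=u]$ on $S$, and
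\[
\bar y_a=\pi^\top\beta,\qquad
\theta:=\E[Y^{(a)}\mid A=1-a]=\pi'^\top\beta\in[\inf\mathcal Y,\sup\mathcal Y].
\]
Non-differentiality gives $p=M\pi$, $\ p\circ\rho=M\pi'$, and $p\circ m=M(\pi\circ\beta)$. For the vectors $h=h(\cdot,a,x)$ and $q=q(\cdot,a,x)$, Assumption~\ref{ass:bridge} says that $M^\top h=\beta$ and $\pi\circ(M^\top q)=\pi'$ on $S$. Since $\pi$ and $\pi'$ vanish off $S$,
\[
h^\top(p\circ\rho)=\theta,\qquad h^\top p=\bar y_a,\qquad
q^\top(p\circ m)=\theta,\qquad q^\top p=1.
\]
So $\theta$ is a combination of the entries of $\rho$ with non-negative weights of total $\bar y_a$. It is also a convex combination of the entries of $m$. Therefore $L_a(x)\leq\theta\leq U_a(x)$. Inserting these bounds in $\E[Y^{(a)}]=\bar y_a\Pr(A=a)+\theta\Pr(A=1-a)$ and subtracting across the two treatments proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
For arbitrary matrices $M\in\mathbb R^{k_w\times k_u}$ and $N\in\mathbb R^{k_u\times k_w}$, let $\Phi(M,N,\bnu)$ be the expression \eqref{eq:T} with $\diag(p)^{-1}M\diag(Np)$ in place of $B_{\sigma^2}(p)$. Then $T(\sigma^2,\bnu)=\Phi(M_{\sigma^2},M_{\sigma^2}^\dagger,\bnu)$ wherever \eqref{eq:T} is defined. Let $O$ be the open set on which $p_x,p_{1,x},p_{0,x}$ have positive entries and the two matrices to be pseudo-inverted have full column rank. Such a matrix $G$ satisfies $G^\dagger=(G^\top G)^{-1}G^\top$, so $\Phi$ is smooth on $O$.

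Let $K$ consist of the pairs $(M,N)$ such that $M$ is column-stochastic, $\|N\|_2\leq H_M$, and those two matrices have smallest singular value at least $b$ at $\bnu=\bnu_0$. This set is closed and bounded. By Assumption~\ref{ass:stable}, it contains $(M_{\sigma^2},M_{\sigma^2}^\dagger)$ for all $\sigma^2\in\Sigma$, and $K\times\{\bnu_0\}\subset O$. Hence, for some $\delta_*>0$, the compact set
\[
K\times\{\bnu:\|\bnu-\bnu_0\|_1\leq\delta_*\}
\]
lies in $O$. Let $L>0$ bound $\|\nabla_{\bnu}\Phi\|_\infty$ on this set. The mean value theorem along the segment from $\bnu_0$ to $\bnu$ gives \eqref{eq:lip}.

If $\sigma^2\in\Sigma$ and $\|\bnu-\bnu_0\|_1\leq t_\epsilon$, then \eqref{eq:lip} bounds the difference by $\epsilon/2$. A union bound now gives \eqref{eq:post}, whose right-hand side tends to zero by part~3 of Assumption~\ref{ass:stable}.
\end{proof}

\end{document}
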